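\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\tr}{^{\intercal}}
\newcommand{\signs}{\{\pm1\}}
\newcommand{\Pgtsp}{P_{\mathrm{gtsp}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\psd}{rank_{psd}}

\title{The Graphical Traveling Salesperson Problem has no Small Formulation with Few Additional Integer Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A solution of the Graphical Traveling Salesperson Problem (GTSP) records how often a closed spanning walk uses each edge of a graph on $n$ nodes.
Naddef asked for a simple mixed-integer formulation in which only these edge variables are integer.
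Walter showed that an exact description of the solutions needs, in general, at least one additional integer variable.
We show that it needs precisely $n-1$ of them, on every connected graph.
Our main result concerns formulations that merely have the correct optimal value for all positive costs.
We prove unconditionally that they need $\Omega(n)$ additional integer variables or size $2^{\Omega(n)}$.
This holds for complete graphs and for certain graphs of maximum degree four, even if semidefinite constraints are allowed.
Both bounds are optimal up to the hidden constants.
\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a connected graph with $n\ge2$ nodes.
Following Cornu\'ejols, Fonlupt and Naddef~\cite{CFN}, a \emph{tour} is a vector $x$ with
\begin{subequations}
\begin{align}
\sum_{e\in\delta(S)}x_e&\ge2 &&\forall\,\varnothing\ne S\subsetneq V,\label{cuts}\\
\sum_{e\in\delta(v)}x_e&\in2\Z &&\forall\,v\in V,\label{parity}\\
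x_e&\in\Z_{\ge0} &&\forall\,e\in E,
\end{align}
\end{subequations}
where $\delta(S)$ is the set of edges leaving $S$.
Given edge costs $c$, the GTSP asks for a tour that minimizes $c\tr x$.
The convex hull $\Pgtsp(G)$ of the tours is a polyhedron with recession cone $\R^E_{\ge0}$.

The usual way to express~\eqref{parity} takes one more integer variable per node.
Naddef's challenge (see~\cite{CS}) is to find a simple formulation that needs no integer variables besides $x$.
We study how many are needed.

A \emph{model with $k$ additional integer variables} is a convex set $Q\subseteq\R^E\times\R^k$.
A vector $x\in\Z^E$ is \emph{feasible} if $(x,z)\in Q$ for some $z\in\Z^k$.
Continuous auxiliary variables are covered, since projecting them out preserves convexity.
A convex set has \emph{size} at most $q$ if it is a projection of a set defined by linear equations and a linear matrix inequality of order $q$.
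In particular, a mixed-integer linear program with $q$ inequalities has size at most $q$, whatever its coefficients and its number of continuous variables.
We call a model
\begin{itemize}
\item an \emph{exact formulation} if its feasible vectors are the tours;
\item a \emph{weak formulation} if, for every $c\in\R^E_{>0}$, the minimum of $c\tr x$ over its feasible vectors exists and is the cost of an optimal tour.
\end{itemize}

Walter~\cite{Walter} proved that $K_{2,3}$ has no exact formulation with $k=0$, by exhibiting two tours whose midpoint is integral but is not a tour.
Our first result replaces the bound $k\ge1$ by the exact value for every graph.

\begin{theorem}\label{thm:exact}
For every connected graph with $n\ge2$ nodes, the minimum number of additional integer variables in an exact formulation of the GTSP is $n-1$.
It is attained by a linear formulation of polynomial size.
\end{theorem}

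Midpoints of tours do not affect optimal values, so such arguments say nothing about weak formulations.
Indeed, $\Pgtsp(G)$ itself is a weak formulation with $k=0$, and the question is whether a simple one exists.
This is how Carr and Simonetti~\cite[Sections~4.2 and~4.3]{CS} read the challenge; see also~\cite{CRS}.
They showed that it cannot be met by inequality classes with polynomial-time verifiable membership unless $\mathsf{NP}=\mathsf{coNP}$.
Their result also applies to exponentially large classes, but it is conditional and concerns only $k=0$.

Unconditional bounds are known in related settings.
Cevallos, Weltge and Zenklusen~\cite{CWZ} proved that subexponential linear formulations of the traveling salesperson polytope have $\Omega(n/\log n)$ integer variables in total.
A bound of this kind does not help here, because the edge variables alone exceed it.
Pelleriti and Pokutta~\cite{PP} recently obtained exponential size bounds for linear and semidefinite formulations of the graphic TSP without any integer variables.
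Our main result is an exponential bound in the presence of all integer edge variables and linearly many further, possibly unbounded, ones.

\begin{theorem}\label{thm:weak}
There is an $\varepsilon>0$ such that, for every sufficiently large $n$, some connected graph $G_n$ with $n$ nodes and maximum degree four has the following property.
Every weak formulation of the GTSP on $G_n$ with at most $\varepsilon n$ additional integer variables has size at least $2^{\varepsilon n}$.
The same holds for every graph obtained from $G_n$ by adding edges, in particular for $K_n$.
\end{theorem}

Both bounds are optimal up to the value of $\varepsilon$.
By Theorem~\ref{thm:exact}, polynomial size is possible with $k=n-1$.
With $k=0$, the Bellman--Held--Karp recursion gives size $O(|E|2^n)$.
To see this, take the network with nodes $(S,v)$ for $v\in S\subseteq V$ and arcs $(S,v)\to(S\cup\{w\},w)$ for $vw\in E$.
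Its unit flows from $(\{v_0\},v_0)$ to $(V,v_0)$ project onto $\Pgtsp(G)$.

The proof of Theorem~\ref{thm:weak} uses a rank bound from~\cite{PP}, stated as Theorem~\ref{thm:PP} below.
That bound forces unwanted \emph{fractional} points into small relaxations.
Our work is to turn them into a point at which all $|E|+k$ integer variables are integral.

\section{Nonexistence of exact formulations}

The lower bound is an application of the midpoint argument of Lubin, Vielma and Zadik~\cite{LVZ}.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $F$ be the edge set of a spanning tree, and write $\chi^J$ for the incidence vector of $J\subseteq E$.
For each $J\subseteq F$, the vector $x^J=2\chi^F+2\chi^J$ is a tour.
An exact formulation $Q$ therefore contains integer points $(x^J,z^J)$.
If $k<n-1$, there are $J\ne J'$ with $z^J\equiv z^{J'}\pmod 2$.
The midpoint of the two points is integral and lies in $Q$, so $2\chi^F+\chi^J+\chi^{J'}$ is feasible.
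Its odd entries form the nonempty forest $J\triangle J'$, and~\eqref{parity} fails at a leaf of this forest.
Hence $k\ge n-1$.

Conversely, impose $\sum_{e\in\delta(v)}x_e=2z_v$ with $z_v\in\Z$ for all nodes but one.
The last degree is then even because the sum of all degrees is.
The inequalities~\eqref{cuts} can be expressed by $n-1$ flows of value two with capacities $x$.
\end{proof}

\section{Nonexistence of small weak formulations}

The idea is to place exponentially many translates of a thin polytope in different faces of $\Pgtsp(G)$.
A small formulation has to inflate the translates so much that many of them overlap.
From the overlaps we obtain feasible integral midpoints, and there are too many of these to fit into $\Pgtsp(G)$.

Affine images and preimages do not increase the size of a convex set, and size is subadditive under intersections.
We use these facts freely.
Logarithms written $\log$ are binary, and we do not optimize constants.

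\subsection{The instance}

We first encode a Boolean formula in a face of the GTSP polyhedron.
The layout resembles the textbook reduction from satisfiability to Hamiltonicity.
The behavior of subdivided edges was already exploited in~\cite{CS}.
We identify true with $1$ and false with $-1$.

\begin{lemma}\label{lem:graph}
Let $\Phi$ be a formula in conjunctive normal form with at least two literals per clause, and let $|\Phi|$ count its variables and literal occurrences.
Let $U\subseteq\signs^d$ be the projection of its satisfying assignments onto the first $d$ variables.
For every $n\ge20|\Phi|$ there are a connected graph $G$ with $n$ nodes and degrees at most four, a number $H\le n$, and an affine map $x\colon\R^d\times\R^H\to\R^E$ with integer coefficients such that:
\begin{enumerate}
\item[(a)] If $x(u,h)\in\Pgtsp(G)$, then $u\in\conv U$.
\item[(b)] For every $u\in U$ there is an $I\subseteq[H]$ such that $x(u,h)$ is a vertex of $\Pgtsp(G)$ for all $h\in\signs^I\times\{0\}^{[H]\setminus I}$.
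\end{enumerate}
Both properties persist if edges are added and $x(u,h)$ is extended by zeros.
\end{lemma}

\begin{proof}
A \emph{link} between two nodes is a path whose inner nodes are new and have degree two.
It is \emph{soft} if it has two edges and \emph{rigid} if it has at least three.
A \emph{ring} consists of at least two nodes joined cyclically by rigid links.
Let $\xi_1,\dots,\xi_p$ be the variables of $\Phi$.
We build $G$ as follows.
\begin{itemize}
\item For each $i\in[p]$, take nodes $\alpha_i,\beta_i$ and a rigid link from $\beta_i$ to $\alpha_{i+1}$, with indices modulo $p$.
\item For each clause, take a ring with one node for each of its literals, labeled by that literal.
\item For each $i\le d$ and each $\lambda\in\{\xi_i,\neg\xi_i\}$, take a ring with two nodes. Label one of them by $\lambda$. Join the other by an ordinary edge $e_\lambda$ to $\alpha_i$ if $\lambda=\xi_i$, and to $\beta_i$ otherwise.
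\item For each $i\in[p]$ and each $\lambda\in\{\xi_i,\neg\xi_i\}$, take a \emph{chain} of soft links that runs from $\alpha_i$ through all nodes labeled $\lambda$ to $\beta_i$.
\end{itemize}
The graph is connected and its degrees are at most four.
If all rigid links have three edges, it has at most $20|\Phi|$ nodes.
We lengthen one rigid link to reach exactly $n$.

In a tour, the multiplicities along a link have equal parity, and at most one of them is zero.
Their sum is therefore at least the number of edges of the link.
For a rigid link, equality means that all multiplicities are one.
For a soft link, it means that they are $(1+h,1-h)$ with $h\in\{0,\pm1\}$.
We call the soft link \emph{used} if $h=0$.
An unused link does not connect its ends and contributes an even degree to both.

Consider a tour in the face on which equality holds for all links.
Parity at the unlabeled ring nodes makes every $x_{e_\lambda}$ even.
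Parity at the labeled nodes shows that each chain is used entirely or not at all.
Parity at $\alpha_i$ shows that exactly one of the two chains of $\xi_i$ is used, and we declare its literal true.
Since every ring must be connected to the rest of the tour, this assignment satisfies $\Phi$, and $x_{e_\lambda}\ge2$ whenever $\lambda$ is false.
In particular, $x_{e_{\xi_i}}+x_{e_{\neg\xi_i}}\ge2$ is valid on the face for each $i\le d$.
Let $\mathcal F$ be the subface on which these inequalities are tight as well.

Let $H$ be the number of soft links.
Define $x(u,h)$ to be $1$ on rigid links, $(1+h_j,1-h_j)$ on the $j$-th soft link, $1-u_i$ on $e_{\xi_i}$, and $1+u_i$ on $e_{\neg\xi_i}$.
We have shown that every tour in $\mathcal F$ equals $x(u,h)$ for some $u\in U$ and $h\in\{0,\pm1\}^H$.
The map is injective, and its image satisfies the equations defining $\mathcal F$.
This proves~(a).

For~(b), extend $u$ to a satisfying assignment and let $I$ consist of the soft links in the chains of false literals.
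For $h$ as in~(b), all degrees of $x(u,h)$ are even.
The used chains and the rigid links between them form a cycle, to which every ring is attached.
The inner node of each unused link is attached to one of its ends.
Thus $x(u,h)$ is a tour in $\mathcal F$.
If it is a convex combination of tours, these lie in $\mathcal F$ and agree with the extreme values $h_j=\pm1$ for $j\in I$.
They then define the same assignment, so they all equal $x(u,h)$.

Finally, $\Pgtsp(G)$ is the face of the polyhedron of the larger graph on which the added edges have value zero.
\end{proof}

\subsection{A thin polytope with only thick small relaxations}

Fix the constants
\[
\ell=870,\qquad T=2^\ell=64^{145},\qquad g=3T^2,
\]
and let $m$ be a large multiple of $g$.
Take three partitions of $[m]$ into parts of size $g$, and a vector $\omega\in\signs^{3m/g}$ with one sign for each part.
Let $b(\omega)_i$ be the product of the signs of the three parts containing $i$.
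The set $C$ of all vectors $b(\omega)$ is a subgroup of $\signs^m$ with $C=-C$ and $|C|\le2^{m/T^2}$.

A subset of $\signs^m$ is \emph{$\kappa$-wise uniform} if any $\kappa$ coordinates of a uniformly random element are uniformly distributed.
It is standard that the partitions can be chosen to make $C$ $\lfloor\tau m\rfloor$-wise uniform for a constant $\tau>0$; codes of this kind are also used in~\cite{PP}.
We include the argument.
Choose the partitions independently and uniformly at random.
If a set of $j\le m/2$ indices meets every part of a partition evenly, it can be split into pairs that each lie in one part.
This has probability at most $j^{j/2}(2g/m)^{j/2}$.
For small $\tau$,
\[
\sum_{1\le j\le\tau m}\binom mj\Big(\frac{2gj}{m}\Big)^{3j/2}
\le\sum_{j\ge1}\big(\eu(2g)^{3/2}\sqrt\tau\big)^j<1 .
\]
So for some choice, each nonempty set of at most $\tau m$ indices meets some part oddly.
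The product of the corresponding coordinates then has mean zero, which gives the claim.
We fix such a choice.

The next lemma states in which sense $\conv C$ is thin.
Its proof is Maurey's sampling argument.

\begin{lemma}\label{lem:thin}
The set $T\conv C+[-1,1]^m$ contains at most $28^m$ integer points.
\end{lemma}

\begin{proof}
Given $w\in\conv C$, sample $T^2$ independent elements of $C$ from a distribution with mean $w$.
Their average has expected $\ell_1$-distance at most $m/T$ from $w$.
Hence the set is covered by $|C|^{T^2}\le2^m$ balls of $\ell_1$-radius $2m$.
The unit cubes around the integer points of one such ball lie in a ball of radius $5m/2$.
Its volume is $(5m)^m/m!\le(5\eu)^m$, and $10\eu<28$.
\end{proof}

For a nonnegative matrix $A$, let $\psd A$ be the least order of positive semidefinite matrices $Y_i,Z_j$ with $A_{ij}=\operatorname{trace}(Y_iZ_j)$.
Suppose that $A$ lists the values, at points of a set $K$ of size $q$, of affine functions that are nonnegative on $K$.
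Then $\psd A\le q+1$ by the factorization theorem (\cite{GPT}; see also \cite[Theorem~2.4]{PP}).
We write $d_H$ for the Hamming distance.

\begin{theorem}[Pelleriti and Pokutta {\cite[Example~1.2 and Corollary~3.6]{PP}}]\label{thm:PP}
There are absolute constants $c_1,c_2>0$ with the following property.
Let $C_1,C_2\subseteq\signs^m$ be $2\kappa$-wise uniform, where $\kappa\ge1$, and let $0<\eta\le1$.
If the matrix $A=(d_H(a,b)/m-\eta)_{a\in C_1,b\in C_2}$ is nonnegative, then
\[
\eta\exp(c_1\kappa\eta^{3/2})\le c_2(\psd A)^2 .
\]
\end{theorem}

\begin{lemma}\label{lem:thick}
There is a constant $\gamma>0$ such that the following holds for large $m$.
Let $K\subseteq\R^m$ have size at most $2^{\gamma m}$, and let $|K\cap C|\ge2^{-\gamma m}|C|$.
Then $K$ contains at least $2^{m/8}$ points with pairwise $\ell_\infty$-distances greater than $1/4$.
\end{lemma}

\begin{proof}
Intersect $K$ with $[-1,1]^m$, which adds at most $2m$ to its size.
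Call $a\in\signs^m$ \emph{close} if $\|a-w\|_1=m-a\tr w\le m/8$ for some $w\in K$.
We claim that every coset $C'$ of $C$ contains a close vector.

Suppose that $C'$ does not, and put $A=(d_H(a,b)/m-1/16)_{a\in C',b\in C}$.
For $a\in C'$, the function $w\mapsto(m-a\tr w)/(2m)-1/16$ is nonnegative on $K$.
Thus the columns of $A$ indexed by $S=K\cap C$ form a nonnegative matrix of positive semidefinite rank at most $2^{\gamma m}+2m+1$.
The same holds for the columns indexed by $b'S$, for any $b'\in C$, since $d_H(a,b'b)=d_H(b'a,b)$.
Some $\lceil m2^{\gamma m}\rceil$ of the sets $b'S$ cover $C$, because a random choice fails with probability at most $|C|\eu^{-m}<1$.
So $A$ is nonnegative, and a block-diagonal factorization gives
\[
\psd A\le\lceil m2^{\gamma m}\rceil(2^{\gamma m}+2m+1).
\]
Both $C$ and $C'$ are $\lfloor\tau m\rfloor$-wise uniform.
For small $\gamma$ this contradicts Theorem~\ref{thm:PP}, which proves the claim.

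Hence there are at least $2^m/|C|\ge2^{0.97m}$ close vectors.
A Hamming ball of radius $m/4$ has at most $2^{0.82m}$ elements.
We can therefore greedily select at least $2^{m/8}$ close vectors with pairwise $\ell_1$-distances greater than $m/2$.
The corresponding points $w\in K$ have pairwise $\ell_1$-distances greater than $m/4$, and so $\ell_\infty$-distances greater than $1/4$.
\end{proof}

\subsection{From fractional points to grid points}

Lemma~\ref{lem:thick} gives no control over denominators.
To gain it, we look for a large symmetric subset that is centered at a point of a fixed grid.
The first half of the following proof adapts the construction of integer centerpoints~\cite{BO}.
It uses Doignon's theorem~\cite{Doignon}: finitely many convex sets in $\R^p$ have a common integer point if any $2^p$ of them do.
The second half is a variant of the classical comparison between caps and Macbeath regions, and of the bound of Milman and Pajor~\cite{MP} on $\vol(K\cap-K)$.

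\begin{lemma}\label{lem:cap}
Let $K\subseteq\R^p$ be bounded and convex, let $\varnothing\ne\Omega\subseteq K\cap\Z^p$, and let $L$ be a positive integer.
By adding linear equations and at most one linear inequality to $K$, one can obtain a set $K'$ such that:
\begin{enumerate}
\item[(a)] $|\Omega\cap K'|\ge2^{-2-2p/L}|\Omega|$.
\item[(b)] There are a point $w^\star\in\frac1L\Z^p$ and a convex set $D=-D$ with $w^\star+D\subseteq K'$ and $\vol K'\le41^p\vol D$. Volumes are taken in the dimension of $K'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Give $\Omega^L$ the uniform distribution, and let $\Sigma\colon\Omega^L\to\Z^p$ map a tuple to its sum.
Any $2^p$ subsets $S\subseteq\Omega^L$ of probability greater than $1-2^{-p}$ intersect.
By Doignon's theorem, the sets $\conv\Sigma(S)$ for all such $S$ share an integer point, which we call $Lw^\star$.
Consequently, each closed halfspace containing $Lw^\star$ contains $\Sigma$ with probability at least $2^{-p}$.

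Consider the distributions on $\Omega^L$ that give each tuple probability at most $2^p|\Omega|^{-L}$.
The means of $\Sigma$ under them form a compact convex set.
By conditioning, this set meets every closed halfspace containing $Lw^\star$, so it contains $Lw^\star$.
Take a distribution with this mean, and let $\nu$ be the average of its $L$ marginals.
Then $\nu$ has mean $w^\star$.
By subadditivity and concavity, its entropy is at least $\log|\Omega|-p/L$.
If $S\subseteq\Omega$ has $\nu(S)\ge1/2$, the entropy is also at most $1+\frac12\log|S|+\frac12\log|\Omega|$.
Thus~(a) follows once we have $\nu(K')\ge1/2$.

Translate $w^\star$ to the origin and intersect $K$ with the affine hull of the support of $\nu$.
We work in this space, of dimension $\rho\le p$.
The case $\rho=0$ is trivial.
Otherwise the origin is an interior point of $K$, and we put $D=K\cap-K$.
By the Brunn--Minkowski inequality, $w\mapsto\ln\vol(K\cap(2w-K))$ is concave on the interior of $K$.
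A supergradient $\theta$ at the origin gives $\vol(K\cap(2w-K))\le\eu^{\theta\tr w}\vol D$ there.
Let $Z=\int_K\eu^{-\theta\tr w}\,dw$.
Substituting the midpoint in the double integral for $Z^2$ yields
\[
Z^2=2^\rho\int_K\eu^{-2\theta\tr w}\vol(K\cap(2w-K))\,dw\le2^\rho Z\vol D ,
\]
so $Z\le2^\rho\vol D$.
For each $w\in K$ we have $(w+D)/2\subseteq K$, and Jensen's inequality gives $Z\ge2^{-\rho}\eu^{-\theta\tr w/2}\vol D$.
Together these bounds imply $\theta\tr w\ge-3\rho$ on $K$.

Set $K'=\{w\in K:\theta\tr w\le3\rho\}$.
It contains $D$, since $-D\subseteq K$.
Under $\nu$, the nonnegative function $\theta\tr w+3\rho$ has mean $3\rho$, so Markov's inequality gives $\nu(K')\ge1/2$.
Finally, $\vol K'\le\eu^{3\rho}Z\le(2\eu^3)^\rho\vol D\le41^p\vol D$.
\end{proof}

From now on, $L$ is a fixed power of two with $L\ge3/\gamma$ and $L\ge3\log(TL)$.
Asymptotic notation refers to a sequence of values $m\to\infty$.
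We call a subset of a probability space \emph{dense} if its probability is at least $2^{-o(m)}$.
The distribution is uniform unless another one is specified.
Whenever a family of objects is involved, the $o(m)$ bounds are common to all its members.

\begin{lemma}\label{lem:grid}
Let $K\subseteq\R^m\times\R^{k'}$ have size $2^{o(m)}$, where $k'=o(m)$.
Suppose that $K$ contains an integer point of the form $(Tb+r,z)$ for a dense set of pairs $(b,r)\in C\times\signs^m$.
Then, for large $m$, at least $(500L)^m$ vectors $y\in[-2T,2T]^m$ extend to a point $(y,z)\in K\cap\frac1L\Z^{m+k'}$.
\end{lemma}

\begin{proof}
Put $p=m+k'$.
In this proof, distances and diameters refer to the $\ell_\infty$-norm of the first $m$ coordinates.
Let $\Omega$ contain one of the given integer points for each pair.
Intersect $K$ with a box that contains $\Omega$ and whose first $m$ sides are $[-2T,2T]$, and apply Lemma~\ref{lem:cap}.
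The resulting set $K'$ has size $2^{o(m)}$.
For large $m$, it contains the chosen points for at least a $2^{-3m/L}$ fraction of all pairs $(b,r)$.
The convex set $B=K'-w^\star$ contains $D$, and hence the origin, and has diameter at most $4T$.

\emph{Varying $b$ gives many distant points.}
For some $r$, at least a $2^{-3m/L}\ge2^{-\gamma m}$ fraction of all $b\in C$ occurs in $K'$.
Apply Lemma~\ref{lem:thick} to the image of $K'$ under $(y,z)\mapsto(y-r)/T$.
We obtain a set $W_0\subseteq B$ of at least $2^{m/8}$ points with pairwise distances greater than $T/4$.
Let
\[
W=\Big\{\sum_{j=1}^{144}64^{-j}w_j:w_j\in W_0\Big\}\subseteq B .
\]
Two sequences that first differ at index $j$ give points at distance greater than $64^{-j}(T/4-4T/63)>64^{-j}T/8\ge8$.
In particular, $|W|\ge2^{18m}$.

\emph{Varying $r$ gives many points of a translated grid.}
For some $b$, at least $2^{(1-3/L)m}$ vectors $r$ occur in $K'$.
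Let $R\subseteq B$ consist of the corresponding points of $\Omega$, translated by $-w^\star$.
With $J=\log(TL)$, let
\[
X=\Big\{\frac1L\sum_{j=0}^{J-1}2^jw_j:w_j\in R\Big\}\subseteq TB .
\]
Then $X-X\subseteq\frac1L\Z^p$, and $X$ has diameter at most $2T$.
A sum $\sum_{j<J}\pm2^j$ determines its signs, so different sequences give points that differ in the first $m$ coordinates.
Hence $|X|\ge2^{J(1-3/L)m}\ge(TL/2)^m$.

\emph{Comparing volumes.}
The set $Y=X+\frac12D$ has diameter at most $4T$.
Its translates $Tw+Y$ with $w\in W$ are therefore pairwise disjoint.
They lie in $3TB$, so
\[
\vol Y\le2^{-18m}(3T)^p\vol B\le2^{-18m}(123T)^p\vol D .
\]
The sets $w+\frac12D$ with $w\in X$ lie in $Y$, and each has volume at least $2^{-p}\vol D$.
Thus some point belongs to at least
\[
\frac{2^{18m}|X|}{(246T)^p}\ge\Big(\frac{2^{18}L}{492}\Big)^m(246T)^{-k'}\ge(500L)^m
\]
of them, for large $m$.
Fix the center $w_0$ of one of these sets.
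For the center $w$ of any of them we have $w-w_0\in D$.
The points $w^\star+w-w_0$ thus lie in $K'\cap\frac1L\Z^p$, and they differ in the first $m$ coordinates.
\end{proof}

\subsection{The contradiction}

Call a vector \emph{sparse} if it has $o(m)$ nonzero entries.
In dimension $O(m)$ there are only $2^{o(m)}$ sparse vectors with entries from a fixed finite set.
We need the following standard form of concentration of measure.

\begin{lemma}\label{lem:conc}
Let a random vector $u$ be a function of $O(m)$ independent random variables, each of which influences $O(1)$ coordinates.
If $A$ is dense under the distribution of $u$, then with probability $1-o(1)$ the vector $u$ differs from an element of $A$ by a sparse vector.
\end{lemma}

\begin{proof}
Let $\varphi$ be the Hamming distance from $u$ to $A$.
The bounded differences inequality~\cite{McD} gives $\Pr[|\varphi-\mathbb E\varphi|\ge\Delta]\le2\exp(-\Delta^2/O(m))$.
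Choose $\Delta=o(m)$ such that this bound is $o(1)$ and smaller than $\Pr[\varphi=0]$.
Then $\mathbb E\varphi<\Delta$, and $\varphi<2\Delta$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Put $N=2T$, $M=2NL$ and $d=(\ell+N)m$.
We write $u\in\R^d$ as $u=(s,t)$, with blocks $s_i\in\R^\ell$ and $t_i\in\R^N$ for $i\in[m]$.
Define linear maps to $\R^m$ by
\[
\sigma(s)_i=\sum_{j=0}^{\ell-1}2^js_{ij},\qquad
\Lambda(s,t)_i=\sum_{j=1}^Nt_{ij}-\sigma(s)_i .
\]
On the $T^m$ sign vectors $s$, the map $\sigma$ is injective, and its entries are odd and at most $T-1$ in absolute value.
Let
\[
U=\{u\in\signs^d:\Lambda(u)\in TC+\signs^m\}.
\]
A sign vector $u$ lies in $U$ if and only if some $\omega$ satisfies $\Lambda(u)_i-Tb(\omega)_i\in\signs$ for all $i$.
Each of these conditions involves $\ell+N+3$ Boolean variables.
Excluding each of their violating assignments by a clause gives a formula $\Phi$ with $|\Phi|=\Theta(m)$.
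Given $n$, take the largest multiple $m$ of $g$ with $20|\Phi|\le n$, and let $G_n$ be the graph from Lemma~\ref{lem:graph}.
Then $m=\Theta(n)$.

Suppose that the theorem fails for these graphs.
Then, along a sequence $n\to\infty$, some graph $G\supseteq G_n$ on the same nodes has a weak formulation $Q$ with $k=o(m)$ and size $2^{o(m)}$.
Every feasible vector $x$ satisfies $c\tr x\ge\min\{c\tr x':x'\in\Pgtsp(G)\}$ for all $c>0$, and by continuity for all $c\ge0$.
It therefore lies in $\Pgtsp(G)$.
Each vertex of $\Pgtsp(G)$ is the unique minimizer of some $c>0$ over this polyhedron, so it is feasible.

The set $K=\{(u,h,z):(x(u,h),z)\in Q\}$ has size $2^{o(m)}$.
By Lemma~\ref{lem:graph}(a),
\begin{equation}\label{sound}
u\in\conv U\quad\text{for every integer point }(u,h,z)\in K.
\end{equation}

We equip $U$ with the following distribution $\mu$.
Choose $\omega$, $s\in\signs^{\ell m}$ and $r\in\signs^m$ uniformly and independently.
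Put $b=b(\omega)$, which is uniform on $C$, and
\begin{equation}\label{sums}
a=Tb+r+\sigma(s).
\end{equation}
Each $a_i$ is even with $|a_i|\le N$, so there is a sorted vector in $\signs^N$ with sum $a_i$.
Let $t_i$ arise from it by an independent uniformly random permutation.
Lemma~\ref{lem:conc} applies to $u=(s,t)$, because each entry of $\omega$ influences only $g$ blocks.
As $C=-C$, the distribution $\mu$ is invariant under negation.
It is also invariant under shifting all blocks $t_i$ cyclically by one position.

\emph{Step 1: fixing $h$ and the residue of $z$.}
Fix $u\in U$ and let $I$ be as in Lemma~\ref{lem:graph}(b).
For every $h\in\signs^I\times\{0\}^{[H]\setminus I}$, choose an integer point $(u,h,z)\in K$.
At least a $2^{-k}$ fraction of these vectors $h$ share the same value of $z$ modulo $2$.
By Lemma~\ref{lem:conc}, there is an $h_0$ such that both $h_0$ and $-h_0$ differ from members of this class by sparse vectors.
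The midpoint of the two corresponding points of $K$ is an integer point $(u,h(u),z(u))\in K$, where $h(u)\in\{0,\pm1\}^H$ is sparse.

As $u$ varies, the pair $(h(u),z(u)\bmod M)$ takes $2^{o(m)}$ values.
Hence there are integer vectors $h^\star,\zeta$ and a $\mu$-dense set $A\subseteq U$ such that each $u\in A$ satisfies $(u,h^\star,\zeta+Mz)\in K$ for some $z\in\Z^k$.

\emph{Step 2: pairing opposite points.}
By Lemma~\ref{lem:conc}, with $\mu$-probability $1-o(1)$ both $u$ and $-u$ differ from elements of $A$ by sparse vectors.
So there are fixed vectors $f,f'\in\{0,\pm2\}^d$ and a $\mu$-dense set $A'$ such that $u+f\in A$ and $-u+f'\in A$ for all $u\in A'$.
Define
\[
\widehat K=\left\{(u,z_1,z_2)\in\R^d\times\R^{2k}:
\begin{aligned}
(u+f,\,h^\star,\,\zeta+Mz_1)&\in K\\
(-u+f',\,h^\star,\,\zeta+Mz_2)&\in K
\end{aligned}\right\}.
\]
This set has size $2^{o(m)}$, and every $u\in A'$ extends to an integer point of it.

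Suppose that $(u,z)$ and $(\tilde u,\tilde z)$ lie in $\widehat K$, where $u-\tilde u\in2\Z^d$ and $z,\tilde z\in\frac1{NL}\Z^{2k}$.
Since $M=2NL$, the midpoint of $(u+f,h^\star,\zeta+Mz_1)$ and $(-\tilde u+f',h^\star,\zeta+M\tilde z_2)$ is an integer point of $K$.
Thus~\eqref{sound} gives
\begin{equation}\label{difference}
\tfrac12(u-\tilde u+f+f')\in\Z^d\cap\conv U .
\end{equation}
Note that $u$ and $\tilde u$ themselves may be fractional.

\emph{Step 3: one coordinate per block.}
For $a\in\R^m$, let $\iota(s,a)$ be the vector $(s,t)$ with $t_{ij}=a_i/N$ for all $i,j$.
If $u$ is drawn from $\mu$, the average of its $N$ cyclic shifts is $\iota(s,a)$ with $a$ as in~\eqref{sums}.
With probability $1-o(1)$, all $N$ shifts differ from elements of $A'$ by sparse vectors.
Averaging the corresponding integer points of $\widehat K$ then gives
\begin{equation}\label{average}
\big(\iota(s,Tb+r+\sigma(s))+f'',\,z/N\big)\in\widehat K
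\quad\text{for some }z\in\Z^{2k},
\end{equation}
where $f''$ is sparse with entries in $\frac1N\Z\cap[-2,2]$.
There are $2^{o(m)}$ possibilities for $f''$.
We fix one for which~\eqref{average} holds for a dense set of triples $(s,b,r)$.
By averaging, there is a set $\mathcal S$ of at least $2^{-o(m)}T^m$ sign vectors $s$, each of which satisfies~\eqref{average} for a dense set of pairs $(b,r)$.

\emph{Step 4: counting overlaps.}
For each $s\in\mathcal S$, the set
\[
K_s=\big\{(y,z)\in\R^m\times\R^{2k}:\big(\iota(s,y+\sigma(s))+f'',\,z/N\big)\in\widehat K\big\}
\]
satisfies the hypotheses of Lemma~\ref{lem:grid}.
Writing $a=y+\sigma(s)$, we obtain at least $(500L)^m$ vectors $a\in\frac1L\Z^m\cap[-3T,3T]^m$ such that
\begin{equation}\label{overlap}
(\iota(s,a)+f'',\,z)\in\widehat K\quad\text{for some }z\in\tfrac1{NL}\Z^{2k}.
\end{equation}
The grid containing these vectors has at most $(7TL)^m$ points.
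For large $m$, a single vector $a$ therefore satisfies~\eqref{overlap} for at least
\[
\frac{2^{-o(m)}T^m(500L)^m}{(7TL)^m}\ge70^m
\]
sign vectors $s$.
Fix one of them, say $\tilde s$.
For each such $s$ we have $\iota(s,a)-\iota(\tilde s,a)=(s-\tilde s,0)\in2\Z^d$, so~\eqref{difference} applies.
Taking the image under $\Lambda$ shows that
\[
\tfrac12\big(\sigma(\tilde s)-\sigma(s)+\Lambda(f+f')\big)
\]
is an integer point of $\Lambda(\conv U)\subseteq T\conv C+[-1,1]^m$.
These points are distinct because $\sigma$ is injective on sign vectors.
We have found at least $70^m$ of them, whereas Lemma~\ref{lem:thin} allows at most $28^m$.
This contradiction proves the theorem.
\end{proof}

\end{document}
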